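# A Sharp Threshold for the Number of Known Inputs per Victim in Orthogonal Perturbation of Polynomial-Size Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few known records suffice to breach orthogonal data perturbation. Giannella, Liu and Kargupta showed that an attacker who knows some original records, and their perturbed counterparts, can estimate any record close to their span. We determine the number of known records needed per victim, including the leading constant, for the best coalition in the hardest dataset.

Let there be $m$ records in dimension $n$, with $m/n\to\infty$ and $m$ polynomially bounded in $n$. Put
$$u=\frac{n\ln\ln(m/n)}{2\ln(m/n)}.$$
Every dataset has a standing coalition of $(1+o(1))u$ records, after which almost any victim can be breached using $(1+o(1))u$ further records. We construct datasets in which, for any standing coalition of size $O(u)$, a fixed fraction less than $u$ fails for almost every victim. The threshold is the same for every fixed relative error $\epsilon\in(0,1)$. When a large, fixed number of victims are attacked jointly, the cost per victim tends to $(1-\epsilon^2)u$.

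## 1. Introduction

A data owner who publishes a secretly rotated dataset lets analysts compute all distances exactly. Insiders who know their own records can exploit the same property, since every known record reveals the rotation in one direction. The owner would therefore like to know how large a coalition of insiders the release can withstand.

Giannella, Liu and Kargupta [1] showed that the answer can be far below the dimension $n$. Their attack succeeds on records near the span of the known inputs. In their experiments, four inputs sufficed on a real 16-dimensional dataset, while about sixty were needed on a synthetic 100-dimensional one. This raises two questions. Do $o(n)$ well-placed inputs suffice on *every* dataset with many more records than attributes? And how far could a better attack reduce that number?

**Summary of our contributions:** We answer both questions when $m/n\to\infty$, $m\le n^{O(1)}$, and the relative error $\epsilon\in(0,1)$ is fixed. Known inputs are assumed to be linked to their perturbed counterparts. Let $u$ be as in the abstract.

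1. Every dataset has a *standing coalition* of $(1+o(1))u$ records, chosen without reference to the victim. Almost any victim is then breached by adding $(1+o(1))u$ suitable *recruits*.
2. The number of recruits is optimal. We construct a dataset in which, for any standing coalition of size $O(u)$ and any fixed $\gamma>0$, $(1-\gamma)u$ recruits fail for almost every victim. This holds against every attack.
3. For fixed $r$, the worst-case total cost of breaching $r$ records lies between
$$\big(\lceil(1-\epsilon^2)r\rceil-o(1)\big)u\quad\text{and}\quad\big(\lfloor(1-\epsilon^2)r\rfloor+2+o(1)\big)u .$$

For one victim, when the standing coalition is included in the count, these bounds leave a factor of two. The upper bounds show that suitable coalitions exist. They do not give an efficient way to find them, and they do not apply to randomly chosen coalitions.

**Paper organization:** Section 2 discusses related work. Section 3 reduces privacy breaches to a geometric condition. Section 4 develops the attack, and Section 5 constructs the dataset that matches it. Section 6 concludes. The lemmas are proved in an appendix.

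## 2. Related Work

### 2.1. Attacks on Distance-Preserving Perturbation

Liu *et al.* [2] introduced the known input-output attack. Giannella *et al.* [1] added a procedure for linking inputs to outputs, and expressed the breach probability through the distance from a record to the span of the known inputs. We build on that criterion. Their analysis takes the dataset and the coalition as given, whereas we optimize over both. Nosaka *et al.* [3] prove exact recovery under collusion from known anchors of full rank. Our coalitions have rank $o(n)$.

### 2.2. Approximate Linear Dependence

**Packing bounds:** Suppose that no unit record is within $\epsilon$ of the span of $k$ others. Then sums of $\lfloor k/2\rfloor$ distinct records are $\epsilon$-separated, as in the Euclidean superimposed codes studied by Füredi and Ruszinkó [4] and by Dai and Milenkovic [5]. Comparing volumes gives $k=O(n\ln n/\ln(m/n))$. This is the best published bound for arbitrary datasets that we know. For polynomial $m$ it does not give $k=o(n)$.

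**Random records:** The restricted isometry property of Gaussian matrices [6] gives datasets that resist $\Omega(n/\ln(m/n))$ known inputs. Greedy selection, as in Venkataramanan *et al.* [7], shows that Gaussian data do no better. Our dataset gains the unbounded factor $\ln\ln(m/n)$.

**Overcomplete frames:** Ivanitskiy *et al.* [8] show that structured frames can outperform Gaussian ones in a support recovery problem. Borobia *et al.* [9] study representations of one frame vector by the others through leverage scores and linear programming. We ask how *many* other vectors an approximate representation needs.

**Borrowed tools:** Our masking distribution modifies the $K$-norm noise of Hardt and Talwar [10] with a concave penalty. Foucart *et al.* [11] used a related volume comparison for nonconvex quotient norms. We also use Maurey's sampling lemma [12], Lindeberg's replacement method, and polynomial localization of matrix functions, as in Demko *et al.* [13]. The incoherent vectors in Section 5 are the classical ones obtained from Weil's bound [14].

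## 3. Orthogonal Perturbation and Privacy Breaches

### 3.1. Notation and Conventions

A dataset is an $n\times m$ matrix $X$ with nonzero columns $x_1,\dots,x_m$. For a set $S$ of indices, $X_S$ is the corresponding submatrix, and $P_S$ is the orthogonal projector onto its column space $Col(X_S)$.

We write $M'$ for the transpose of $M$, $\|M\|$ for its operator norm, $\|M\|_F$ for its Frobenius norm, and $\sigma_j(M)$ for its $j$th largest singular value.

Throughout, $\beta>1$ is fixed and
$$m\le n^\beta,\qquad L=\ln(m/n)\to\infty,\qquad \ell=\ln L,\qquad u=\frac{n\ell}{2L}.\tag{1}$$
Asymptotic estimates are uniform over datasets. They may depend on parameters described as fixed.

### 3.2. Privacy Breach

The owner releases the vectors $y_i=Mx_i$, in a secret order, for a secret orthogonal matrix $M$. Following [1], an estimate $\hat x$ of $x_i$ is an *$\epsilon$-privacy breach* if $\|\hat x-x_i\|\le\epsilon\|x_i\|$.

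A *coalition* $S$ knows the pairs $(x_j,y_j)$ for $j\in S$. Linking inputs to outputs is immediate when the records have distinct lengths. Granting the links only strengthens our lower bounds.

**Definition 3.1.** A coalition $S$ *$\epsilon$-exposes* record $i$ if $i\notin S$ and $\|x_i-P_Sx_i\|\le\epsilon\|x_i\|$.

Exposure can be checked from the released data, and it is unaffected by rescaling records. The following standard consequence of the geometry in [1] is proved in A.1.

**Lemma 3.2.**

(i) A coalition that $\epsilon$-exposes a record can breach it with certainty.

(ii) Let $X=QX_0$, where $X_0$ is public and $Q,M$ are independent, uniformly distributed orthogonal matrices. Let an attacker adaptively acquire a coalition $S$ of at most $k\le n-2$ records. Condition on everything she sees. If $\epsilon_1>\epsilon$ and $i\notin S$ is not $\epsilon_1$-exposed, then any estimate of $x_i$ is an $\epsilon$-privacy breach with probability at most $(\epsilon/\epsilon_1)^{n-k-1}$.

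### 3.3. Example

Let $x_1=(1,0)'$, $x_2=(0,1)'$ and $x_3=(1,1)'$. The coalition $\{3\}$ exposes both other records at error $1/\sqrt2$. Thus one known direction can serve several victims. This sharing is the source of the factor $1-\epsilon^2$.

## 4. Known Input Attack on an Arbitrary Dataset

**Theorem 4.1.** Assume (1). Fix $\gamma,\epsilon\in(0,1)$ and an integer $r\ge1$. For sufficiently large $n$, every dataset has the following properties.

(a) There is a coalition $A$ with $|A|\le(1+\gamma)u$ such that all but $o(m)$ records $i$ are $\epsilon$-exposed by $A\cup B_i$, for some $B_i$ with $|B_i|\le(1+\gamma)u$.

(b) For all but an $o(1)$ fraction of the $r$-element sets $V$, some coalition of size at most $(\lfloor(1-\epsilon^2)r\rfloor+2+\gamma)u$ $\epsilon$-exposes every record in $V$.

The attack has three steps.

1. Draw a random *mask* $W$ that lies near the span of about $u$ records. These records form the standing coalition.
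2. Write the victim as a short combination of other records plus a long combination whose sampling noise the mask hides.
3. Show that, after a shift along the long combination, the mask is still near the span of about $u$ records. These are the recruits. Subtracting the two descriptions recovers the victim.

We use the parameters
$$t=\lfloor n/L\rfloor,\qquad \alpha=L/\ell,\qquad b=\sqrt{\ell n},\qquad \theta=2\alpha/b,\qquad \lambda=t\theta,\qquad \zeta=\sqrt n/\ell^3 .$$
By (1), $t=o(u)$ and $t=n^{1-o(1)}$. Also $\lambda=(2+o(1))\sqrt n\,\ell^{-3/2}$, so $\zeta=o(\lambda)$.

### 4.1. Preparing the Data

Scale the records to unit length. While some record $i$ satisfies $\sum_j\langle x_i,x_j\rangle^2>m/t$, put $i$ in a set $A_0$ and project all records orthogonally to the current $x_i$. Each step reduces $\sum_j\|x_j\|^2$ by more than $m/t$, so $|A_0|\le t$.

For the rest of this section, $x_j$ and $X$ denote the projected records. They satisfy
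$$\|x_i\|\le1,\qquad \sum_j\langle x_i,x_j\rangle^2\le m/t\qquad\text{for every }i.\tag{2}$$
All our coalitions will contain $A_0$, so distances to their spans are the same before and after projection. Let $\mathcal E=Col(X)$. If $\mathcal E=\{0\}$, the theorem is immediate. Otherwise, all densities and gradients below are taken in $\mathcal E$.

We use Maurey's lemma in the following form:

> For every $c\in\mathbb R^m$, the vector $Xc$ is within $\|c\|_1/\sqrt t$ of the span of at most $t$ records from the support of $c$.

To see this, average $t$ independent vectors, each equal to $\|c\|_1\operatorname{sgn}(c_j)x_j$ with probability $|c_j|/\|c\|_1$. The mean squared error is at most $\|c\|_1^2/t$.

### 4.2. Choosing the Standing Coalition

The next lemma, proved in A.2, supplies noise that is nearly sparse and limits what can be learned about any one added record.

**Lemma 4.2.** There are an integer $s=(1+o(1))u$ and a random vector $U\in\mathcal E$ with positive density $\mu$ such that:

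(i) $\mu(y+\xi x_j)\le e^{L-2\alpha}\mu(y)$ for all $y\in\mathcal E$, all $j$, and all $|\xi|\le\alpha$;

(ii) with probability at least $1-2^{-n}$, $U$ is within $\zeta$ of the span of at most $s$ records.

Put $x_j=0$ for $m<j\le2m$. Independently draw $J_1,\dots,J_t$ uniformly from $\{1,\dots,2m\}$ and $\xi_1,\dots,\xi_t$ uniformly from $[-\alpha,\alpha]$. Define
$$W=U+\sum_{i=2}^t\xi_ix_{J_i},\qquad W^+=W+\xi_1x_{J_1}.$$

Let $A_1$ be the first set, in a fixed ordering, of at most $s+t$ records whose span is within $\zeta$ of $W$. Such a set exists with probability at least $1-2^{-n}$. If there is none, take $A_1=\emptyset$. The standing coalition is $A=A_0\cup A_1$.

### 4.3. What the Mask Reveals

For $1\le i,j\le m$, define
$$\nu_j=2m\Pr(J_1=j\mid W^+),\qquad H_{ij}=\frac{t}{2m}\operatorname{Cov}(\nu_i,\nu_j)\,\langle x_i,x_j\rangle .$$
Since $\mathbb E\nu_j=1$, every $c\in\mathbb R^m$ satisfies
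$$\mathbb E\Big\|\sum_jc_j\nu_jx_j-Xc\Big\|^2=\frac{2m}{t}\,c'Hc.\tag{3}$$

We want coefficients for which this quantity is small. The following filter, constructed in A.3, provides them.

**Lemma 4.3.** There is a symmetric $m\times m$ matrix $R$ such that:

(i) $\|R\|\le1$ and $RHR\preceq I/(L\ell^2)$;

(ii) every entry of $I-R$ is $o(1)$;

(iii) every column of $R$ has 1-norm at most $n^{o(1)}$.

### 4.4. Shifting the Mask

Given $c$ with $\|c\|_1\le b$, let $z$ equal $\alpha\operatorname{sgn}(c_j)x_j$ with probability $|c_j|/b$, and zero with the remaining probability. Let $Z$ be the sum of $t$ independent copies of $z$, independent of the variables in Section 4.2. Then $2\mathbb EZ=\lambda Xc$.

The fluctuations of $Z$ can be much larger than $\lambda$. The next lemma, proved in A.4, shows that the mask absorbs them.

**Lemma 4.4.** Suppose that $\|c\|_1\le b$, $\|Xc\|\le n^{1/8}$ and $(2m/t)\,c'Hc=O(1/\ell)$. Then, uniformly over 1-Lipschitz functions $F$ on $\mathcal E$,
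$$\mathbb EF(W+Z-\lambda Xc)=\mathbb EF(W-Z)+o(\lambda).$$

### 4.5. Proof of Theorem 4.1

Let $\Pi$ be the orthogonal projector in $\mathbb R^m$ onto the row space of $XR$. Then $XR\Pi=XR$ and $\operatorname{tr}\Pi\le n$. Call an $r$-element set $V$ *good* if
$$\sum_{i\in V}\Pi_{ii}\le\frac{\ell n}{m},\qquad \Pr(A\cap V\ne\emptyset)\le\frac1\ell,\qquad |\langle x_i,x_j\rangle|\le\frac1\ell\ \text{ for distinct }i,j\in V.$$
By Markov's inequality and (2), these conditions fail for fractions $O(1/\ell)$, $O(\ell u/m)$ and $O(\ell^2/t)$ of the sets $V$. Hence almost every $V$ is good.

**Claim.** Let $V$ be good, and let $a$ be a unit vector supported on $V$. With probability $1-o(1)$, the set $A$ avoids $V$, and there is a set $B$ avoiding $V$ such that $|B|\le s+4t$ and $Xa$ is within $o(1)$ of $Col(X_{A\cup B})$.

*Proof.* Put $c=R\Pi a$. Then $Xc=XRa$, so
$$Xa=X(I-R)a+Xc.\tag{4}$$

Consider the first term. By Lemma 4.3, the coordinates of $(I-R)a$ in $V$ are $o(1)$, and the others have total absolute value at most $n^{o(1)}$. Maurey's lemma puts this term within $o(1)$ of the span of $t$ records outside $V$.

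For the second term, note that $\|\Pi a\|^2\le\sum_{i\in V}\Pi_{ii}\le\ell n/m$. Lemma 4.3 gives
$$\|c\|\le\sqrt{\ell n/m}=o(1),\qquad \|c\|_1\le\sqrt m\,\|c\|\le b,\qquad \|Xc\|\le\|Ra\|_1\le n^{o(1)},$$
and
$$\frac{2m}{t}\,c'Hc\le\frac{2n}{tL\ell}=O(1/\ell).$$
Thus Lemma 4.4 applies.

Let $\Sigma$ be the union of the spans of all sets of at most $s+2t$ records outside $V$. Take
$$F(y)=\min\{\lambda,\operatorname{dist}(y,\Sigma)\}.$$
The terms of $Z$ that use records in $V$ have expected total length at most $(\lambda/2)\sum_{i\in V}|c_i|=o(\lambda)$. Therefore, with probability $1-o(1)$:

- $Z$ is within $o(\lambda)$ of the span of $t$ records outside $V$;
- $A$ avoids $V$, and $W$ is within $\zeta=o(\lambda)$ of $Col(X_{A_1})$.

It follows that $\mathbb EF(W-Z)=o(\lambda)$. By Lemma 4.4 and Markov's inequality, with probability $1-o(1)$ there is $v\in\Sigma$ such that
$$\|W+Z-\lambda Xc-v\|=o(\lambda).$$
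Divide by $\lambda$. Then $Xc$ is within $o(1)$ of the span of $A$ and at most $s+3t$ further records outside $V$. Together with (4), this proves the claim. ∎

For part (a), apply the claim with $r=1$. The expected number of records for which it fails is $o(m)$, so some value of $A$ works. Both $|A|$ and $s+4t$ are at most $(1+o(1))u$.

For part (b), let $V$ be good and put $\rho=\lfloor(1-\epsilon^2)r\rfloor+1\le r$. By the Schur–Horn theorem, there is an orthogonal projector $N$ on $\mathbb R^V$ of rank $\rho$ whose diagonal entries all equal $\rho/r$.

Apply the claim to each vector in an orthonormal basis of the range of $N$. Since $\rho$ is fixed, one value of $A$ works for all of them. We obtain a coalition avoiding $V$, of size at most $(\rho+1+o(1))u$, whose span is within $o(1)$ of every column of $X_VN$.

Since $V$ is good, $\|X_V\|\le1+o(1)$. Every column of $X_V(I-N)$ therefore has length at most $(1+o(1))\sqrt{1-\rho/r}$. As $\sqrt{1-\rho/r}<\epsilon$, all of $V$ is exposed. ∎

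## 5. A Dataset That Matches the Attack

### 5.1. Construction

Each record has two blocks. The first forces any approximation of a victim to use large coefficients. The second makes large coefficients produce a large error.

Choose a prime $p$ between $n/(4\ell)$ and $n/(2\ell)$, and let $\kappa=\lceil\beta\rceil+1$. For large $n$, we have $\kappa<p$ and $p^\kappa\ge m$. Choose distinct polynomials $f_1,\dots,f_m$ over $\mathbb F_p$, of degree at most $\kappa$ and with zero constant term. Define the unit vectors
$$\phi_j=p^{-1/2}\big(e^{2\pi\mathrm i f_j(a)/p}\big)_{a\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p}.$$
Weil's theorem [14] bounds the exponential sum of a nonconstant polynomial of degree at most $\kappa<p$ by $(\kappa-1)\sqrt p$. Hence
$$|\langle\phi_i,\phi_j\rangle|\le\kappa/\sqrt p\qquad(i\ne j).\tag{5}$$

Let $d=n-2p=(1-o(1))n$. Draw independent vectors $g_j\sim N(0,I_d/d)$, and set
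$$x_j=(\phi_j,\ g_j/\ell)\in\mathbb R^n .$$

The next lemma, proved in A.5, says that each direction a coalition captures in the victims' span costs about $u$ records.

**Lemma 5.1.** Assume (1). Fix integers $1\le\rho\le r$ and reals $\gamma,\tau\in(0,1)$. With probability $1-o(1)$, all entries of $X'X-I$ are $o(1)$, and
$$\sigma_\rho(P_SX_V)<\tau$$
for all disjoint $S,V$ with $|V|=r$ and $|S|\le(\rho-\gamma)u$.

### 5.2. The Lower Bound

**Theorem 5.2.** Assume (1). Fix $\gamma,\epsilon\in(0,1)$, $C>0$ and an integer $r\ge1$. With probability $1-o(1)$, the dataset above has the following properties.

(a) For every $A$ with $|A|\le Cu$, only $O(u)=o(m)$ records $i$ are $\epsilon$-exposed by $A\cup B_i$ for some $B_i$ with $|B_i|\le(1-\gamma)u$.

(b) Every coalition that $\epsilon$-exposes $r$ records has size greater than $(\lceil(1-\epsilon^2)r\rceil-\gamma)u$.

**Proof.** For (a), put $\tau_0=\sqrt{1-\epsilon^2}$ and fix an integer $r_0\ge1+C/\gamma$. Assume the conclusion of Lemma 5.1 with both integers equal to $r_0$ and with $\tau=\tau_0/(2\sqrt{r_0})$.

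For each record $i$ that can be exposed, choose $B_i$ and a unit vector $w_i\in Col(X_{A\cup B_i})$ with $\langle w_i,x_i\rangle\ge\tau_0$. Say that $i$ *conflicts with* $j\neq i$ if $j\in B_i$ or $|\langle w_i,x_j\rangle|>\tau_0/(2r_0)$.

Any fixed number of records have a Gram matrix of norm $1+o(1)$. So the second condition holds for only $O(1)$ indices $j$, and each $i$ conflicts with at most $u+O(1)$ records.

Suppose that more than $3r_0u$ records can be exposed. Turán's theorem gives a set $V$ of $r_0$ of them with no conflicts. Then $S=A\cup\bigcup_{i\in V}B_i$ avoids $V$, and
$$|S|\le Cu+r_0(1-\gamma)u\le(r_0-\gamma)u.$$
Let $\Omega$ have columns $w_i$ for $i\in V$. The matrix $\Omega'P_SX_V=\Omega'X_V$ has diagonal entries at least $\tau_0$, and its off-diagonal part has norm at most $\tau_0/2$. Since $\|\Omega\|\le\sqrt{r_0}$, we get $\sigma_{r_0}(P_SX_V)\ge\tau$, a contradiction.

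For (b), let $\rho=\lceil(1-\epsilon^2)r\rceil$. Fix $\tau$ small enough that $\rho-1+r\tau^2<(1-\epsilon^2)r$. For disjoint $S,V$ with $|V|=r$ and $|S|\le(\rho-\gamma)u$, Lemma 5.1 gives
$$\sum_{i\in V}\|P_Sx_i\|^2\le(\rho-1)(1+o(1))+r\tau^2<(1-\epsilon^2)r .$$
Every record has length at least one, so some record in $V$ is not exposed. ∎

*Comment:* These bounds apply to arbitrary attacks. Use Theorem 5.2 with a fixed $\epsilon_1>\epsilon$, close enough to $\epsilon$ that the ceiling in (b) is unchanged. Then rotate the dataset as in Lemma 3.2(ii). By a union bound, an attacker with $O(u)$ known inputs who outputs one estimate per record has probability $e^{-\Omega(n)}$ of breaching any unknown record that is not $\epsilon_1$-exposed.

*Comment:* The first block is essential. For records with independent uniform directions, split the non-victims into $k=\Theta(u)$ equal groups and select greedily from each. The best record in a group has expected squared cosine $\Omega(L/n)$ with the current residual. The expected squared relative error is therefore $e^{-\Omega(kL/n)}$, which tends to zero when $k$ is any fixed positive multiple of $u$.

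## 6. Conclusion

For polynomial-size datasets with $m/n\to\infty$ and fixed relative error, we determined the worst-case number of known inputs needed per victim. After a standing coalition of size $(1+o(1))u$, the threshold is $u$ recruits. For a large, fixed number of victims attacked together, the cost per victim tends to $(1-\epsilon^2)u$. In this regime, a breach from far fewer than $n$ inputs, as observed in [1], is possible on every dataset, and no attack can improve these worst-case constants.

The total cost of a single victim lies between $(1-o(1))u$ and $(2+o(1))u$, and we have not closed that gap. Finding the coalitions efficiently and treating superpolynomial datasets are also left for future work.

## Appendix A. Supplementary Material

### A.1. Privacy Breaches: Proof of Lemma 3.2

For (i), write the projection of $y_i$ onto the span of the known outputs as $\sum_{j\in S}c_jy_j$. Then $\sum_{j\in S}c_jx_j=P_Sx_i$ is the required estimate.

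For (ii), the matrix $MQ$, and hence the release, is independent of $Q$. The attacker's choices depend on $Q$ only through the records she has acquired. Given her view, $Q$ is therefore uniform among the orthogonal matrices consistent with those records.

Thus $x_i$ is uniform on a sphere of radius greater than $\epsilon_1\|x_i\|$, in an affine space of dimension $N\ge n-k$. A ball of radius $\epsilon\|x_i\|$ meets this sphere in a cap of angular radius at most $\arcsin\delta$, where $\delta=\epsilon/\epsilon_1$. The area of such a cap is proportional to
$$\int_0^\delta\frac{v^{N-2}}{\sqrt{1-v^2}}\,dv\le\delta^{N-1}\int_0^1\frac{v^{N-2}}{\sqrt{1-v^2}}\,dv .$$
The last integral corresponds to a hemisphere, which proves the bound. ∎

### A.2. The Mask: Proof of Lemma 4.2

Set $h=L-3\alpha$ and $\Lambda=\sqrt L\,\ell^4$. For $y\in\mathcal E$, define
$$\|y\|_*=\min_{Xc=y}\|c\|_1,\qquad \psi(y)=\inf_{Xc=y}\sum_j\min\{\Lambda|c_j|,h\}.$$
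The first function is a norm. The second is even and subadditive, and satisfies $0\le\psi(y)\le\Lambda\|y\|_*$. In particular, it is continuous.

Let $\mu(y)$ be proportional to $\exp(-\|y\|_*-\psi(y))$. For $|\xi|\le\alpha$,
$$\|\xi x_j\|_*+\psi(\xi x_j)\le\alpha+h=L-2\alpha .$$
Subadditivity gives (i).

For (ii), a change of scale gives
$$\mathbb Ee^{\psi(U)}\le\frac{\int e^{-\|y\|_*}\,dy}{\int e^{-(1+\Lambda)\|y\|_*}\,dy}=(1+\Lambda)^{\dim\mathcal E}.$$
So, with probability at least $1-2^{-n}$,
$$\psi(U)<\Delta:=n\ln(2+2\Lambda)=(1+o(1))\,n\ell/2 .$$
On this event, $U=Xc$ for some $c$ with $\sum_j\min\{\Lambda|c_j|,h\}<\Delta$. At most $\Delta/h$ coordinates satisfy $\Lambda|c_j|\ge h$. The remaining coordinates have 1-norm at most $\Delta/\Lambda$. By Maurey's lemma, they can be replaced by $t$ records with error at most
$$\frac{\Delta}{\Lambda\sqrt t}=\Big(\frac12+o(1)\Big)\zeta .$$
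Take $s=\lceil\Delta/h\rceil+t=(1+o(1))u$. ∎

### A.3. The Filter: Proof of Lemma 4.3

We first show that
$$0\preceq H\preceq I,\qquad H_{ii}\le e^{-2\alpha},\qquad \sum_j|H_{ij}|\le L+1.\tag{6}$$

**The diagonal.** The density ratio bound in Lemma 4.2(i) is preserved by convolution, so it holds for $W$. Since $x_{J_1}=0$ with probability at least $1/2$, the density of $W^+$ is at least half that of $W$.

By Bayes' rule, $\nu_j$ is the ratio of the density of $W+\xi_1x_j$ to that of $W^+$, evaluated at $W^+$. Hence
$$0\le\nu_j\le2e^{L-2\alpha}\le e^L .\tag{7}$$
Since $\mathbb E\nu_i=1$ and $m=ne^L$, we obtain $H_{ii}\le(t/m)e^{L-2\alpha}\le e^{-2\alpha}$.

**The spectrum.** Let $K_{ij}=(t/2m)\operatorname{Cov}(\nu_i,\nu_j)$. Extend a vector $a\in\mathbb R^m$ by zeros to length $2m$, and put
$$D_a=\sum_{k=1}^t\big(a_{J_k}-\mathbb Ea_{J_k}\big).$$
The indices $J_1,\dots,J_t$ are exchangeable given $W^+$, so
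$$\mathbb E[D_a\mid W^+]=\frac t{2m}\sum_ja_j(\nu_j-1).\tag{8}$$
Conditional expectation does not increase variance. Therefore
$$\frac t{2m}\,a'Ka\le\operatorname{Var}D_a\le\frac t{2m}\|a\|^2,$$
and so $0\preceq K\preceq I$.

The matrix $H$ is the entrywise product of $K$ and $X'X$. The Schur product theorem, applied to $K$ and to $I-K$, gives
$$0\preceq H\preceq\operatorname{diag}(\|x_j\|^2)\preceq I.$$

**The row sums.** Fix $i$, and take $a_j=\operatorname{sgn}(K_{ij})\,|\langle x_i,x_j\rangle|$. By (2), $|a_j|\le1$ and $\mathbb Ea_{J_1}^2\le1/t$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ then gives $\mathbb Ee^{D_a}\le e$.

Now use (8), Jensen's inequality under the probability measure with density $\nu_i$, and (7):
$$\sum_j|H_{ij}|=\sum_jK_{ij}a_j=\mathbb E[\nu_iD_a]\le\ln\mathbb E[\nu_ie^{D_a}]\le L+1 .$$
This proves (6).

**The polynomial.** Let $q=2q_0+1$ be the least odd integer that is at least $\ell\sqrt L$. With $T_k$ denoting the Chebyshev polynomials of the first kind, define
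$$f(v)=\frac1q\sum_{k=-q_0}^{q_0}T_{|k|}(1-2v),\qquad R=f(H).$$
For $v=\sin^2\omega$,
$$f(v)=\frac1q\sum_{k=-q_0}^{q_0}\cos2k\omega=\frac{\sin q\omega}{q\sin\omega}.$$
Also $1-\cos2k\omega\le2k^2\sin^2\omega$. Consequently, on $[0,1]$,
$$|f(v)|\le1,\qquad vf(v)^2\le q^{-2},\qquad 0\le1-f(v)\le q^2v .$$

The first two inequalities give (i). The third gives $0\preceq I-R\preceq q^2H$. The entries of a positive semidefinite matrix are bounded in absolute value by its largest diagonal entry. Thus every entry of $I-R$ has absolute value at most $q^2e^{-2\alpha}=o(1)$, which proves (ii).

For (iii), use the maximum absolute column sum, which is a submultiplicative norm. By (6), its value for $I-2H$ is at most $2L+3$. The recurrence $T_{k+1}(v)=2vT_k(v)-T_{k-1}(v)$ bounds its value for $T_k(I-2H)$ by $(4L+7)^k$. Every column of $R$ therefore has 1-norm at most
$$(4L+7)^q=\exp\big(O(\sqrt L\,\ell^2)\big)=n^{o(1)},$$
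because $L\le\beta\ln n$. ∎

### A.4. Shifting the Mask: Proof of Lemma 4.4

Write $w=Xc$ and $\sigma=n^{1/4}$. Smooth $F$ in the direction $w$ by setting
$$\bar F(y)=\frac1\sigma\int_0^\sigma F(y+vw)\,dv .$$
Then $\bar F$ is 1-Lipschitz, and $|\bar F-F|\le\sigma\|w\|\le n^{3/8}=o(\lambda)$. Its derivative along $w$ is
$$\chi(y)=\frac{F(y+\sigma w)-F(y)}{\sigma},$$
which is $(2/\sigma)$-Lipschitz.

We first treat one step. Fix $y\in\mathcal E$. The gradient of $\bar F$ exists almost everywhere, and $W$ has a density. Integrating along segments and applying Bayes' rule gives
$$\begin{aligned}
\mathbb E\big[\bar F(W+y+z)-\bar F(W+y-z)\big]
&=\frac{2\alpha}{b}\sum_jc_j\,\mathbb E\langle\nabla\bar F(W+y+\xi_1x_j),x_j\rangle\\
&=\theta\,\mathbb E\Big\langle\nabla\bar F(W^++y),\ \sum_jc_j\nu_jx_j\Big\rangle\\
&=\theta\,\mathbb E\chi(W^++y)+O(\theta/\sqrt\ell).
\end{aligned}$$
The last line uses (3), the hypothesis on $c'Hc$, and $\|\nabla\bar F\|\le1$.

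For $0\le v\le\theta$, the point $W+y+z-vw$ is within $2\alpha+\theta\|w\|=o(\sigma)$ of $W^++y$. Hence
$$\begin{aligned}
\mathbb E\big[\bar F(W+y+z)-\bar F(W+y+z-\theta w)\big]
&=\int_0^\theta\mathbb E\chi(W+y+z-vw)\,dv\\
&=\theta\,\mathbb E\chi(W^++y)+o(\theta).
\end{aligned}$$
Subtracting the two identities yields, uniformly in $y$,
$$\mathbb E\bar F(W+y+z-\theta w)-\mathbb E\bar F(W+y-z)=o(\theta).\tag{9}$$

Now write $Z=z_1+\dots+z_t$. For each $i$, apply (9) to $z_i$, conditionally on the other steps, with
$$y=\sum_{k<i}(z_k-\theta w)-\sum_{k>i}z_k .$$
The resulting differences telescope to
$$\mathbb E\bar F(W+Z-\lambda w)-\mathbb E\bar F(W-Z)=o(t\theta)=o(\lambda).$$
Replacing $\bar F$ by $F$ completes the proof. ∎

### A.5. The Dataset: Proof of Lemma 5.1

Let $\Phi$ and $G$ have columns $\phi_j$ and $g_j$. Put $k=\lfloor(\rho-\gamma)u\rfloor$ and $\eta=\ell^3/\sqrt L$. Then
$$\ln\binom mk\le k\big(L+\ln(en/k)\big)=(\rho-\gamma+o(1))\,\frac{n\ell}2.\tag{10}$$

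**The Gaussian block.** A $d\times j$ matrix of independent $N(0,1/d)$ entries has norm exceeding $1+\sqrt{j/d}+v$ with probability at most $e^{-dv^2/2}$ [15]. By a union bound and (10), with probability $1-o(1)$,
$$\|g_j\|\le2\ \text{ for all }j,\qquad \|G_S\|\le\ell\ \text{ for all }|S|\le k.\tag{11}$$
Together with (5), this proves the assertion about $X'X-I$.

We next show that, with probability $1-o(1)$,
$$\|G_SQ\|_F>\eta\quad\text{whenever }|S|\le k\text{ and }Q\text{ has }\rho\text{ orthonormal columns}.\tag{12}$$
It suffices to consider $|S|=k$. The possible matrices $Q$ have an $(\eta/\ell)$-net in Frobenius norm of size at most
$$(3\sqrt\rho\,\ell/\eta)^{k\rho}=e^{O(k\ell)}=e^{o(n)}.$$
If (11) holds and (12) fails, some $S$ and some net point $Q$ satisfy $\|G_SQ\|_F\le2\eta$.

For fixed $S$ and $Q$, the variable $d\|G_SQ\|_F^2$ is chi-squared with $\rho d$ degrees of freedom. The Chernoff bound gives
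$$\Pr(\|G_SQ\|_F\le2\eta)\le(4e\eta^2)^{\rho d/2}=\exp\Big(-(\rho-o(1))\frac{n\ell}2\Big).$$
A union bound using (10) proves (12).

**Combining the blocks.** Assume (11) and (12). Suppose that $\sigma_\rho(P_SX_V)\ge\tau$ for disjoint $S,V$ with $|S|\le k$ and $|V|=r$. Write $P_SX_V=X_ST$.

Since $\|X_ST\|\le\|X_V\|\le2$, the second block satisfies $\|G_ST\|\le2\ell$. Moreover,
$$X_V'P_SX_V=\Phi_V'\Phi_ST+\ell^{-2}G_V'G_ST .$$
The last term has norm $O(1/\ell)$, so $\sigma_\rho(\Phi_V'\Phi_ST)\ge\tau^2-o(1)$. By (5),
$$\|\Phi_V'\Phi_S\|\le\kappa\sqrt{rk/p}=O(\ell/\sqrt L).$$
It follows that $\sigma_\rho(T)=\Omega(\sqrt L/\ell)$.

Let $Q$ consist of the first $\rho$ left singular vectors of $T$. Then
$$\|G_SQ\|_F\le\frac{\sqrt\rho\,\|G_ST\|}{\sigma_\rho(T)}=O(\ell^2/\sqrt L)<\eta ,$$
which contradicts (12). ∎
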